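\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dff}{Definition}

\newcommand\X{\mathcal{X}}\newcommand\Y{\mathcal{Y}}
\newcommand\R{\mathbb{R}}\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}\newcommand\Q{\mathbb{Q}}
\newcommand\K{\mathbf{K}}\newcommand\tb{\mathbf{t}}\newcommand\Hb{\mathbf{H}}
\newcommand\db{\overline{d}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\title{Algorithmic Entropy Fluctuations Determine\\
Computable Ergodic Flows up to Finite Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that if random states of two computable ergodic flows have algorithmic
thermodynamic entropies that stay within a constant of each other, then the flows have a
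common finite-to-one extension. The two states may be arbitrarily correlated. Conversely, a
common finite extension yields such states if it is given by a computable joining, and it
always does so relative to an oracle. The source of this rigidity is a relative oscillation
theorem: unless the second flow is a factor of a finite extension of the first, its entropy
drops arbitrarily far while the first is in equilibrium. In discrete time, rigidity holds
for the Pinsker factors but fails for the systems themselves. Any two nontrivial computable
Bernoulli shifts on finite alphabets have states whose entropies stay within a constant of
each other forever.
\end{abstract}

\section{Introduction}

Following G\'acs \cite{Gacs94}, the algorithmic thermodynamic entropy of a state $\alpha$
in a computable probability space $(\X,\mu)$ is $\Hb_\mu(\alpha)=-\log\tb_\mu(\alpha)$,
where $\tb_\mu$ is a universal test. Epstein \cite{Epstein23} showed that this entropy
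oscillates under a computable measure-preserving flow $G^t$. A moving state with finite
information about the halting sequence spends at least $2^{-n-\K(n)-c}$ of a unit of time
at entropy below $-n$, where $\K$ is prefix complexity.

That bound has the same form for every flow. This paper asks what the oscillations reveal
about the particular flow that produced them. The data is one function,
$t\mapsto\Hb_\mu(G^t\alpha)$, and it is meaningful only up to a bounded error, because the
universal test is unique only up to a bounded factor. We show that for ergodic flows this
data determines the dynamics up to finite extensions.

A state is \emph{random} if its entropy is finite. It is \emph{in equilibrium} if its
entropy is at least $-1$. The role of this threshold is to give the equilibrium states
measure at least $1/2$. Factors and extensions are meant in the sense of ergodic theory and
need not be computable. The main result is Theorem~\ref{thr:main}.

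\medskip\noindent\textbf{Theorem.} \textit{For any two computable ergodic flows
$(\X,\mu,G)$ and $(\Y,\nu,F)$ there is a constant $c$ with the following property. Suppose
that for some random states $\alpha,\beta$ and some $n\in\N$, the set
$$\{t\geq0:\Hb_\mu(G^t\alpha)\geq-1\textrm{ and }\Hb_\nu(F^t\beta)<-n\}$$
has lower density zero. Then $F$ is a factor of an $r$-to-one extension of $G$, with
$r\leq2^{n+\K(n)+c}$.}\medskip

For example, suppose $F$ has larger Kolmogorov--Sinai entropy than $G$. Then, however the
two random states are prepared, the entropy of $\beta$ has drops of every depth, each with
positive frequency, at times when $\alpha$ is in equilibrium.

\subsection{Synchronization}

Two random states are \emph{synchronized} if their entropies differ by at most a constant
at almost all times $t\geq0$. The closest earlier result is Epstein's No Synchronization
Law \cite[Theorem 10]{Epstein24}; see also \cite{EpsteinShift23}. It says that states
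$\alpha,\beta$ of two computable aperiodic discrete systems are not synchronized if
$(\alpha,\beta)$ is random for the product measure and has finite information about the
halting sequence. That law concerns independent states, and it applies equally to two
copies of one system and to two unrelated systems. We assume ergodicity, drop both
conditions on the pair, and ask which systems can be synchronized at all.

Two ergodic systems are \emph{commensurable} if they have an ergodic joining that is
finite-to-one over each of them. The following is Theorem~\ref{thr:sync}.

\medskip\noindent\textbf{Theorem.} \textit{Two computable ergodic flows with a pair of
synchronized states are commensurable. If they are commensurable through a computable
joining, then they have such a pair. They are commensurable if and only if they have such a
pair relative to some oracle.}\medskip

Thus the fluctuations of a single random orbit fix the Kolmogorov--Sinai entropy of the
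flow. For a linear flow on a torus they fix exactly the rational span of the frequencies.
Without an oracle, our necessary and sufficient conditions differ by the computability of
the joining, and we do not close that gap in general.

\subsection{Discrete Dynamics}

In continuous time, rare drops of entropy can be very short, so their timing can carry
information at any rate. In discrete time they carry information at a small rate only. What
they still determine is the Pinsker factor, which is the largest factor of
Kolmogorov--Sinai entropy zero. The following combines Theorems~\ref{thr:pinsker}
and~\ref{thr:bernoulli}.

\medskip\noindent\textbf{Theorem.} \textit{If two computable ergodic discrete systems have
synchronized states, then their Pinsker factors are commensurable. Any two nontrivial
computable Bernoulli shifts on finite alphabets have synchronized states.}\medskip

So, up to a bounded error, a fair coin and a fair die have the same process of algorithmic
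entropies. For equal Kolmogorov--Sinai entropies there is an effective isomorphism theorem
\cite{GNP14}, but the coin and the die are not isomorphic.

Several ideas in the proofs come from earlier work. We write codewords along Rokhlin
towers, as in Ornstein theory \cite{Ornstein74,Shields96}. The codewords have small overlap
under all shifts, like the optical orthogonal codes of \cite{CSW89}. Kjos-Hanssen, Miller
and Solomon \cite{KMS12} recover complexity bounds from a cover of independent sets, and
Section~\ref{sec:equilibrium} is a dynamical analogue of their argument. A related static
rigidity theorem is due to Kuyper and Miller \cite{KM17}: the translations of Cantor space
that preserve randomness are the $\K$-trivial ones. The Bernoulli construction uses the
Burton--Rothstein form of the theorems of Sinai and Ornstein \cite{BKS00}.

\section{Computable Dynamical Systems}

We use the computable metric spaces, measures and lower computable functions of
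\cite{HoyrupRo09}. Standard ergodic theory can be found in \cite{Glasner03,Shields96}.
Logarithms are binary, and $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ refer to $L^2$. We write $S$
for Shannon entropy and $h$ for Kolmogorov--Sinai entropy. The \emph{coding theorem} says
that a lower computable summable $w:\N\to\R_{\geq0}$ satisfies $w(i)=O(2^{-\K(i)})$.

\begin{dff}
A \emph{computable system} $(\X,\mu,G)$ is a computable metric space with a computable
probability measure and a group of measure-preserving homeomorphisms $G^t$, such that
$(t,x)\mapsto G^tx$ is computable. It is a \emph{flow} if $t$ ranges over $\R$, and
\emph{discrete} if $t$ ranges over $\Z$. For a flow we write
$M_af=\frac1a\int_0^af\circ G^t\,dt$.
\end{dff}

From now on $(\X,\mu,G)$ and $(\Y,\nu,F)$ are computable ergodic systems, either both flows
or both discrete. Time is measured by Lebesgue measure or by counting measure.

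The universal test $\tb_\mu$ is lower computable and has $\int\tb_\mu\,d\mu\leq1$. Every
nonnegative, lower computable, integrable function is $O(\tb_\mu)$. In particular $\tb_\mu$
is bounded away from zero. The states with $\tb_\mu<\infty$ are the Martin-L\"of random
ones. The set of equilibrium states is
$$A=\{x\in\X:\tb_\mu(x)\leq2\}.$$
Its complement is r.e.\ open, and $\mu(A)\geq1/2$.

\begin{dff}
Random states $\alpha\in\X$ and $\beta\in\Y$ are \emph{synchronized} if there is $C\in\N$
such that for almost all $t\geq0$,
$$\Hb_\mu(G^t\alpha)-C\leq\Hb_\nu(F^t\beta)\leq\Hb_\mu(G^t\alpha)+C.$$
\end{dff}

\begin{dff}
Fix an effective basis of uniformly almost decidable balls \cite[Section 5.1]{HoyrupRo09}.
An \emph{elementary set} is a finite Boolean combination of images of these balls under
maps $G^t$ with rational $t$. An \emph{elementary function} is a rational linear
combination of indicators of elementary sets. An \emph{elementary partition} is a finite
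partition into elementary sets.
\end{dff}

Elementary sets approximate all Borel sets in measure. From an elementary set one can
compute r.e.\ open subsets of it and of its complement whose union has full measure. This
gives the following facts.
\begin{itemize}
\item[(E1)] For elementary $E,E'$, the function $t\mapsto\mu(E\cap G^{-t}E')$ is uniformly
computable. Indeed, it is one of four lower computable functions with sum $1$. Hence
$\ip{M_af}{M_ag}$ is computable for elementary $f,g$ and rational $a$. In the same way, a
computable coupling of $\mu$ and $\nu$ is computable on products of elementary sets.
\item[(E2)] An r.e.\ open set is, uniformly, the union of a computable sequence of disjoint
elementary sets.
\item[(E3)] If the sum of an enumerable family of nonnegative elementary functions is
integrable, then it is $O(\tb_\mu)$ almost everywhere.
\end{itemize}

\begin{thr}[{\cite[Theorem 9 and Section 3.3]{BDHMS12}; see also \cite{FGMN12}}]
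\label{thr:birkhoff}
Let $T$ be a computable ergodic measure-preserving map of a computable probability space
$(\X,\mu)$. For lower computable $f\geq0$ and random $\alpha$, the averages
$\frac1n\sum_{j<n}f(T^j\alpha)$ converge to $\int f\,d\mu$.
\end{thr}

\begin{lmm}\label{lmm:frequency}
If $\alpha$ is random and $V$ is r.e.\ open, then $\{t\geq0:G^t\alpha\in V\}$ has density
$\mu(V)$.
\end{lmm}
\begin{proof}
Only flows need an argument. An ergodic flow has countably many eigenvalues, so $G^\tau$ is
ergodic for all but countably many $\tau$. Moreover $G^\tau$ is ergodic exactly when, for
all elementary $E$ and all $m\geq1$, some $n$ satisfies
$\|\frac1n\sum_{j<n}1_E\circ G^{j\tau}-\mu(E)\|<1/m$. By (E1) these $\tau$ form a dense
constructive $G_\delta$-set. The computable Baire theorem \cite{HoyrupRo09} gives a
computable $\tau>0$ in this set. Apply Theorem~\ref{thr:birkhoff} to $G^\tau$ and the lower
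computable function $M_\tau1_V$.
\end{proof}

\section{Joinings}

This section turns a relation between two orbits into a relation between two systems. The
couplings of $\mu$ and $\nu$ form a weakly compact set. On this set
$\gamma\mapsto\gamma(E\times E')$ is continuous for all Borel $E,E'$, because indicators
can be approximated in $L^1$ by continuous functions. A \emph{joining} is a coupling
invariant under all $G^t\times F^t$. A \emph{self-joining} joins a system with itself. Since
$\mu$ and $\nu$ are ergodic, almost every ergodic component of a joining is a joining.

Let $\lambda$ be an ergodic joining, with conditional measures $\lambda_x$ on $\Y$. The
function $(x,y)\mapsto\lambda_x(\{y\})$ is invariant, hence almost everywhere constant. So
either almost every $\lambda_x$ is non-atomic, or there is an $r$ such that almost every
$\lambda_x$ is uniform on $r$ points.

\begin{dff}
The \emph{degree} of $\lambda$ over $\X$ is $\infty$ in the first case and $r$ in the
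second. Two ergodic systems, computable or not, are \emph{commensurable} if some ergodic
joining has finite degree over both.
\end{dff}

A joining of finite degree $r$ over $\X$ is an $r$-to-one extension of $G$ that has $F$ as
a factor.

For a finite partition $P$ of $\Y$, let $P(y)$ be the index of the cell of $y$, and let
$\Delta_P=\{(y,y'):P(y)=P(y')\}$. The measure
$\rho_\lambda=\int\lambda_x\times\lambda_x\,d\mu(x)$ is a self-joining of $\Y$. If
$\lambda$ has degree $r\leq\infty$ over $\X$, then $\rho_\lambda$ gives the diagonal
measure $1/r$. Therefore
\begin{equation}\label{eq:degree}
\rho_\lambda(U\times U)=\int\lambda_x(U)^2\,d\mu(x),\qquad
\inf_P\rho_\lambda(\Delta_P)=1/r.
\end{equation}
Every self-joining $\rho$ satisfies
\begin{equation}\label{eq:perturb}
|\rho(\Delta_P)-\rho(\Delta_Q)|\leq2\nu(P\neq Q),
\end{equation}
so the infimum in \eqref{eq:degree} may be taken over elementary partitions.

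\begin{lmm}\label{lmm:limit}
Let $\alpha,\beta$ be random. Let $R\subseteq\X\times\Y$ be a countable union of
rectangles, each having one side open and the other side the complement of an r.e.\ open
set. If $\{t\geq0:(G^t\alpha,F^t\beta)\in R\}$ has lower density zero, then $\lambda(R)=0$
for some ergodic joining $\lambda$.
\end{lmm}
\begin{proof}
Let $\gamma_j$ be the distribution of $(G^t\alpha,F^t\beta)$ for $t$ uniform in $[0,T_j)$,
where $T_j\to\infty$ is chosen so that $\gamma_j(R)\to0$. By Lemma~\ref{lmm:frequency} the
marginals of $\gamma_j$ converge weakly to $\mu$ and $\nu$. So the sequence is tight, and
we may assume that it converges to a measure $\gamma$. The dynamics are continuous, so
$\gamma$ is a joining.

Let $D\times O$ be one of the rectangles, with $O$ open; the other type is symmetric. Let
$D^\epsilon$ be the open $\epsilon$-neighborhood of $D$. Lemma~\ref{lmm:frequency} gives
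$\gamma_j(D\times\Y)\to\mu(D)$. Since $\gamma_j(D\times O)\to0$,
$$\gamma(D\times O)\leq\liminf_j\gamma_j(D^\epsilon\times O)
\leq\limsup_j\gamma_j\big((\overline{D^\epsilon}\setminus D)\times\Y\big)
\leq\mu(\overline{D^\epsilon})-\mu(D).$$
The right side tends to $0$ with $\epsilon$, because $D$ is closed. So $\gamma(R)=0$, and
almost every ergodic component of $\gamma$ can serve as $\lambda$.
\end{proof}

A joining is \emph{synchronizing} if $\Hb_\mu(x)-\Hb_\nu(y)$ is essentially bounded for it.

\begin{cor}\label{cor:joining}
If there are synchronized states, then there is an ergodic synchronizing joining. Under any
synchronizing joining, almost every pair is synchronized.
\end{cor}
\begin{proof}
Apply Lemma~\ref{lmm:limit} to the rectangles
$\{\tb_\mu\leq2^m\}\times\{\tb_\nu>2^{m+C}\}$ and
$\{\tb_\mu>2^{m+C}\}\times\{\tb_\nu\leq2^m\}$, for $m\in\Z$. The second claim follows from
invariance and Fubini's theorem.
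\end{proof}

The joinings obtained this way need not be computable. We will therefore build tests that
work for all joinings at once, by a search that relies on the next lemma.

\begin{lmm}\label{lmm:upper}
Let $\Phi$ be a rational linear combination of indicators of products of elementary subsets
of $\Y$. The maximum of $\int\Phi\,d\rho$ over self-joinings $\rho$ is upper computable,
uniformly in $\Phi$.
\end{lmm}
\begin{proof}
Let $D_m=2^{-m}\Z\cap[0,m)$ for flows, and $D_m=\Z\cap[0,m)$ in discrete time. Let $\Phi_m$
be the average of $\Phi\circ(F^t\times F^t)$ over $t\in D_m$. Let $v_m$ be the maximum of
$\int\Phi_m\,d\gamma$ over all couplings $\gamma$ of $\nu$ with itself. This is a finite
transportation problem with computable marginals, so $v_m$ is computable. Every
self-joining has $\int\Phi\,d\rho\leq v_m$.

Conversely, average the translates of an optimal coupling over $D_m$. The result is a
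coupling under which $\Phi$ has integral $v_m$. A weak limit point of these couplings is
invariant under all dyadic times, and so under all times by continuity. Hence the maximum
is $\inf_mv_m$.
\end{proof}

\section{Pulse Codes}

This section constructs small sets $U\subseteq\Y$ whose visiting times identify the orbit.
Two orbits that differ on a given partition rarely visit $U$ together. For flows we also
prescribe the time scale of the visits. Put
$$a_i=2^{-(i+1)^2},\qquad b_i=2^{-i^2}.$$

\begin{dff}[Code]
Let $P$ be a finite Borel partition of $\Y$, let $\eta>0$ and $k\in\N$, and put $p=2^{-k}$.
A Borel set $U$ is a \emph{$(P,\eta,k)$-code} if
\begin{itemize}
\item[(C1)] $p/2<\nu(U)<2p$, and
\item[(C2)] $\max_\rho\,[\rho(U\times U)-p\,\rho(\Delta_P)]<\eta p$, where $\rho$ ranges
over the self-joinings of $\Y$.
\end{itemize}
For a flow, the code has \emph{scale} $i$ if in addition
\begin{itemize}
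\item[(C3)] $\ip{M_{a_i}1_{\Y\setminus U}}{M_{a_i}1_U}<p/8$ and $\|M_{b_i}1_U-p\|<p/8$.
\end{itemize}
\end{dff}

\begin{lmm}\label{lmm:codes}
Let $\nu$ be non-atomic, let $P$ be a finite Borel partition, and let $\eta>0$.
\begin{enumerate}
\item For a flow, there is $k_0$ such that an elementary $(P,\eta,k)$-code of scale $i$
exists whenever $k_0\leq k\leq i$.
\item For a discrete system with $h(F,P)=0$, an elementary $(P,\eta,k)$-code exists for all
large $k$.
\end{enumerate}
\end{lmm}
\begin{proof}
The three conditions survive a change of $U$ on a set of small enough measure. So it
suffices to find a Borel code. Put $q=2^k$.

\smallskip\emph{Step 1: words.} Let $q$ be large, let $N\geq q^3$, and put
$W=\lfloor\exp(N/(5q^2))\rfloor$. Divide $\{0,\dots,Nq-1\}$ into $N$ consecutive
\emph{frames} of length $q$. We claim that there are sets $\Gamma_1,\dots,\Gamma_W$, each
with exactly one point in each frame, such that for all $w,w'$ and $j\in\Z$,
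\begin{equation}\label{eq:overlap}
|\Gamma_w\cap(\Gamma_{w'}+j)|\leq2N/q\quad\textrm{unless $w=w'$ and $j=0$.}
\end{equation}
Choose all the points independently and uniformly in their frames. Each overlap in
\eqref{eq:overlap} has mean at most $Nq\cdot q^{-2}=N/q$. If $w\neq w'$, it depends on $2N$
choices, each of which affects it by at most $1$. If $w=w'$, it depends on $N$ choices,
each of which affects it by at most $2$. By the bounded differences inequality
\cite{McDiarmid89}, it exceeds $2N/q$ with probability at most $\exp(-N/(2q^2))$. At most
$2NqW^2$ triples $(w,w',j)$ matter. With $z=N/q^2\geq q$, the total probability of failure
is at most $2z^4e^{-z/10}$, which is less than $1$ for large $q$.

\smallskip\emph{Step 2: columns.} We choose $N$, a pulse length $\ell$, and a tower of
height $L=Nq\ell$ and measure greater than $1/2$. The tower is a disjoint union of orbit
segments of length $L$, called \emph{columns}, along which $\nu$ is uniform. We measurably
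assign to each column a label $w\leq W$. We also define a partition $\tilde P$, close to
$P$, with the following property.
\begin{itemize}
\item[($*$)] If two orbits enter columns with the same label at times less than $\ell$
apart, then they lie in the same cell of $\tilde P$ while both remain in those columns.
\end{itemize}

In discrete time let $\ell=1$ and $\tilde P=P$. Since $h(F,P)=0$, the Shannon--McMillan
theorem gives an $N\geq q^3$ and a set of at most $W$ $P$-names of length $L$ with total
measure above $0.9$. The system is aperiodic. So the strong Rokhlin lemma gives a tower of
height $L$ and measure above $0.9$ whose base is independent of the partition into names.
Keep only the columns that carry one of the chosen names, and label them by their names.
Their measure is above $0.81$, and ($*$) holds.

For a flow let $\ell=16a_i$ and $N=8^i$. Since $k\leq i$, we have $N\geq q^3$ and
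\begin{equation}\label{eq:scales}
L\leq16^{i+1}a_i,\qquad q\ell/b_i\leq8\cdot2^{-i},\qquad b_i/L\leq2^{-i}.
\end{equation}
All three bounds tend to $0$ as $i\to\infty$. By Ambrose's theorem \cite{Ambrose41}, an
ergodic flow on a non-atomic space is isomorphic to a flow built under a function. Cut each
vertical fibre of this representation into columns of length $L$, leaving a remainder
shorter than $L$. The measure of the resulting tower tends to $1$ as $i\to\infty$.

Label each column by a cell of $P$ in which it spends the most time. There are enough
labels, since $W\geq|P|$ for large $k$. Let $\tilde P$ equal the label on the tower and $P$
elsewhere. Then ($*$) holds. If $\tilde P(y)\neq P(y)$, then at least half of the column of
$y$ lies outside the $P$-cell of $y$. By Markov's inequality,
$$\nu(\tilde P\neq P)\leq4\sup_{|t|\leq L}\nu(P\circ F^t\neq P),$$
and this tends to $0$ as $i\to\infty$.

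\smallskip\emph{Step 3: conditions (C1) and (C2).} In a column with label $w$, let $U$
consist of the heights in $[j\ell,(j+1)\ell)$ for $j\in\Gamma_w$. We call these intervals
\emph{pulses}. They fill a fraction $p$ of the tower, which gives (C1). They also fill a
fraction $p$ of each frame. Hence
\begin{equation}\label{eq:even}
\textrm{in any subinterval $J$ of a column, the time spent in $U$ is within $2\ell$ of
$p|J|$.}
\end{equation}

Consider two orbits. Let the first traverse a column during the time interval $I$, and the
second during $I'$. We bound the time in $I\cap I'$ at which both are in $U$.

Suppose that the labels differ, or that the starting times differ by at least $\ell$. Then
this time is at most $2N\ell/q=2p^2L$, by \eqref{eq:overlap}. For flows we use here that
the overlap of two pulse trains is a linear function of the offset between consecutive
multiples of $\ell$.

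In the remaining case, ($*$) puts the pair in $\Delta_{\tilde P}$ throughout $I\cap I'$. By
\eqref{eq:even}, the time is at most $p|I\cap I'|+2\ell\leq p|I\cap I'|+2p^2L$.

Each $I$ meets at most two intervals $I'$. So during $I$, the time that the pair spends in
$U\times U$ is at most $4p^2L$ plus $p$ times the time it spends in $\Delta_{\tilde P}$. Sum
this over the intervals $I$ inside $[0,T)$; the two ends contribute at most $2L$ more.
Integrate against a self-joining $\rho$, divide by $T$, and let $T\to\infty$. With
\eqref{eq:perturb}, this gives
$$\rho(U\times U)\leq p\,\rho(\Delta_{\tilde P})+4p^2
\leq p\,\big(\rho(\Delta_P)+2\nu(\tilde P\neq P)+4p\big).$$
So (C2) holds once $k$, and with it $i$, is large.

\smallskip\emph{Step 4: condition (C3).} The inner product in (C3) is an average of the
numbers $\nu(U\setminus F^{-t}U)$ with $|t|\leq a_i$. Pulses have length $\ell$, so each of
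these numbers is at most $pa_i/\ell=p/16$.

An orbit segment of length $b_i$ meets at most two columns. So \eqref{eq:even} gives
$0\leq qM_{b_i}1_U\leq1+4q\ell/b_i$ almost everywhere. It also gives
$|qM_{b_i}1_U-1|\leq2q\ell/b_i$ wherever the segment lies inside one column. By
\eqref{eq:scales}, the latter happens on a set whose measure tends to $1$. Hence
$\|qM_{b_i}1_U-1\|\to0$ as $i\to\infty$, uniformly in $k$.
\end{proof}

We now place these codes inside the universal test. Fix a computable list $(P_i,\eta_i)$ in
which every pair of an elementary partition of $\Y$ and a positive rational occurs
infinitely often. For each $i$ and $k$, search for an elementary $(P_i,\eta_i,k)$-code, of
scale $i$ in the case of a flow. By (E1) and Lemma~\ref{lmm:upper}, the conditions are r.e.
Let $U_{i,k}$ be the first code found; it is undefined if none exists.

The sum of $2^{k-\K(i,k)}1_{U_{i,k}}$ over the defined codes has integral at most $2$, by
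(C1). Its coefficients are lower computable. So (E3) gives a constant $c_0$ such that
\begin{equation}\label{eq:test}
\log\tb_\nu\geq k-\K(i,k)-c_0\quad\textrm{almost everywhere on $U_{i,k}$.}
\end{equation}

\section{Equilibrium at Small Time Scales}\label{sec:equilibrium}

In this section $G$ is a flow. To avoid the pulses of a code of scale $i$, the equilibrium
set $A$ must vary at time scales between $a_i$ and $b_i$. We show that the amount of
variation available for this purpose is only $O(2^{-\K(i)})$.

\begin{dff}
A nonnegative $g\in L^2(\mu)$ is an \emph{$i$-signal} if
$$\ip{M_{a_i}1_A}{M_{a_i}g}<1/8\qquad\textrm{and}\qquad\|M_{b_i}g-1\|<1/8.$$
\end{dff}

\begin{lmm}\label{lmm:signal}
There is a constant $c_1$ such that for all $i$, every $i$-signal $g$ has
$\|g\|^2\geq2^{\K(i)-c_1}$.
\end{lmm}
\begin{proof}
Let $w(i)$ be the supremum of $\|g\|^{-2}$ over all $i$-signals, or $0$ if there are none.
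By the coding theorem, it suffices to show that $w$ is lower computable and summable.

The $i$-signals form a relatively open subset of the nonnegative functions in $L^2$. So the
supremum may be taken over elementary $g\geq0$. For such $g$, the norms $\|g\|$ and
$\|M_{b_i}g-1\|$ are computable by (E1). By (E2), $A$ is the intersection of a computable
decreasing sequence of elementary sets, so $\ip{M_{a_i}1_A}{M_{a_i}g}$ is upper computable.
Thus the elementary $i$-signals can be enumerated uniformly in $i$, and $w$ is lower
computable.

For summability, consider the symmetric bilinear form
$$e_i(f,g)=\ip{M_{a_i}f}{M_{a_i}g}-\ip{M_{b_i}f}{M_{b_i}g}.$$
Since $b_i/a_i$ is an integer, $M_{b_i}f$ is an average of translates of $M_{a_i}f$. Hence
$0\leq e_i(f,f)\leq\|f\|^2$. Since $a_i=b_{i+1}$, the sum $\sum_ie_i(1_A,1_A)$ telescopes
and is at most $1$.

An $i$-signal $g$ has $\ip{M_{b_i}1_A}{M_{b_i}g}\geq\mu(A)-1/8\geq3/8$. So
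$|e_i(1_A,g)|\geq1/4$. The Cauchy--Schwarz inequality for $e_i$ gives
$$1/16\leq e_i(1_A,1_A)\,\|g\|^2.$$
Therefore $w(i)\leq16\,e_i(1_A,1_A)$, and $\sum_iw(i)\leq16$.
\end{proof}

\section{Rigidity of Flows}

This section proves the main result and derives the synchronization theorem from it.

\begin{lmm}\label{lmm:degree}
For any two computable ergodic flows there is a constant $c$ with the following property.
If $n\in\N$ and $\lambda$ is an ergodic joining with $\lambda(A\times\{\tb_\nu>2^n\})=0$,
then the degree of $\lambda$ over $\X$ is at most $2^{n+\K(n)+c}$.
\end{lmm}
\begin{proof}
If $\nu$ has an atom, then it is concentrated on a fixed point and the degree is $1$. So
assume that $\nu$ is non-atomic.

For $i,d\in\N$ put $k=\K(i)+n+\K(n)+d$. The pair $(i,k)$ can be computed from shortest
programs for $i$, $n$ and $d$. Hence
$$k-\K(i,k)-c_0\geq n+d-\K(d)-O(1).$$
Fix $d$, independently of $i$, $n$ and $\lambda$, so that the right side exceeds $n$.

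Let $P$ be an elementary partition and let $\eta>0$ be rational. As $i\to\infty$, we have
$k\to\infty$ and $k=O(\log i)$. By Lemma~\ref{lmm:codes}, there is an $i$ with
$(P_i,\eta_i)=(P,\eta)$ for which $U=U_{i,k}$ is defined. By \eqref{eq:test}, $\tb_\nu>2^n$
almost everywhere on $U$. So $1_A(x)\leq1_{\Y\setminus U}(y)$ for $\lambda$-almost all
$(x,y)$.

Put $g(x)=2^k\lambda_x(U)$. Conditional expectation onto $\X$ commutes with the flow and
contracts $L^2$. So (C3) gives
\begin{align*}
\ip{M_{a_i}1_A}{M_{a_i}g}&=2^k\int M_{a_i}1_A(x)\,M_{a_i}1_U(y)\,d\lambda
\leq2^k\ip{M_{a_i}1_{\Y\setminus U}}{M_{a_i}1_U}<1/8,\\
\|M_{b_i}g-1\|&\leq2^k\|M_{b_i}1_U-2^{-k}\|<1/8.
\end{align*}
Thus $g$ is an $i$-signal. By Lemma~\ref{lmm:signal}, equation \eqref{eq:degree} and (C2),
$$2^{\K(i)-c_1}\leq\|g\|^2=2^{2k}\rho_\lambda(U\times U)
\leq2^k\big(\rho_\lambda(\Delta_P)+\eta\big).$$
The term $\K(i)$, which pays for describing the partition, cancels:
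$$\rho_\lambda(\Delta_P)+\eta\geq2^{-n-\K(n)-d-c_1}.$$
Take the infimum over $P$ and $\eta$, and apply \eqref{eq:degree}.
\end{proof}

\begin{thr}[Relative Oscillation]\label{thr:main}
For any two computable ergodic flows $(\X,\mu,G)$ and $(\Y,\nu,F)$ there is a constant $c$
with the following property. If $\alpha,\beta$ are random, $n\in\N$, and
$$\{t\geq0:\Hb_\mu(G^t\alpha)\geq-1\textrm{ and }\Hb_\nu(F^t\beta)<-n\}$$
has lower density zero, then $F$ is a factor of an ergodic $r$-to-one extension of $G$,
with $r\leq2^{n+\K(n)+c}$.
\end{thr}
\begin{proof}
Apply Lemma~\ref{lmm:limit} to $A\times\{\tb_\nu>2^n\}$, and then Lemma~\ref{lmm:degree}.
\end{proof}

The converse direction is conservation of randomness for finite correspondences.

\begin{lmm}\label{lmm:converse}
If $\lambda$ is a computable ergodic joining of finite degree $r$ over $\X$, then
$\tb_\nu(y)=O(\tb_\mu(x))$ for $\lambda$-almost all $(x,y)$, with a constant independent of
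$(x,y)$.
\end{lmm}
\begin{proof}
Apply (E2) to the sets $\{\tb_\nu>m\}$, for $m\geq0$. This writes
$\lceil\tb_\nu\rceil=\sum_j1_{E_j}$ for a computable sequence of elementary sets with
$\sum_j\nu(E_j)\leq2$.

For Borel $R\subseteq\X\times\Y$, let $V$ be the set of $x$ whose section of $R$ has
positive $\lambda_x$-measure. Then $\mu(V)\leq r\lambda(R)$, and $V\times\Y$ covers $R$ up
to a null set. Start from $R_{j,0}=\X\times E_j$. By approximating such sets $V$, we can
successively find elementary sets $V_{j,s}$ with
$$\mu(V_{j,s})<r\lambda(R_{j,s})+2^{-j-s},\qquad\lambda(R_{j,s+1})<2^{-j-s},$$
where $R_{j,s+1}=R_{j,s}\setminus(V_{j,s}\times\Y)$. The search is effective by (E1).

The function $\phi=\sum_{j,s}1_{V_{j,s}}$ is integrable. For each $j$, the sets
$V_{j,s}\times\Y$ cover almost all of $\X\times E_j$. So $\tb_\nu(y)\leq\phi(x)$ almost
everywhere, and (E3) completes the proof.
\end{proof}

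\begin{thr}[Synchronization of Flows]\label{thr:sync}
Let $G$ and $F$ be computable ergodic flows.
\begin{enumerate}
\item If they have synchronized states, then they are commensurable.
\item If a computable ergodic joining has finite degree over both, then almost every pair
under it is synchronized.
\item They are commensurable if and only if they have synchronized states when both
universal tests are relativized to some oracle.
\end{enumerate}
\end{thr}
\begin{proof}
For the first claim, Corollary~\ref{cor:joining} gives an ergodic synchronizing joining.
Lemma~\ref{lmm:degree} applies to it for large $n$, and applies again with the two flows
exchanged. The second claim follows from Lemma~\ref{lmm:converse}, used in both directions,
and Corollary~\ref{cor:joining}. All the proofs so far relativize, and every joining is
computable from some oracle. This gives the third claim.
\end{proof}

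\begin{cor}
Let $G$ and $F$ be computable ergodic flows with $h(F^1)>h(G^1)$. For all random
$\alpha,\beta$ and all $n$, the set of times in Theorem~\ref{thr:main} has positive lower
density. In particular, the flows have no synchronized states.
\end{cor}
\begin{proof}
Finite extensions preserve $h$, and factors do not increase it.
\end{proof}

\begin{cor}
Let $\omega\in\R^d$ and $\omega'\in\R^{d'}$ be computable vectors, each with rationally
independent coordinates. The linear flows with these frequencies on $\R^d/\Z^d$ and
$\R^{d'}/\Z^{d'}$ have synchronized states if and only if the coordinates of $\omega$ and
of $\omega'$ have the same span over $\Q$.
\end{cor}
\begin{proof}
The closure of $\{(t\omega,t\omega'):t\in\R\}$ is a rational subtorus. Its dimension $m$ is
the dimension of the span of all $d+d'$ coordinates. The ergodic joinings are the Haar
measures on its cosets, and the one on the subtorus itself is computable. They have finite
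degree over both tori exactly when $m=d=d'$. Apply Theorem~\ref{thr:sync}.
\end{proof}

\section{Discrete Dynamics}

From here on the systems are discrete. The \emph{Pinsker factor} $\Pi(\Y)$ is generated by
the finite partitions $Q$ with $h(F,Q)=0$, and it has zero entropy. We use the following
classical fact \cite{GTW00,Glasner03}. In any ergodic joining of $\X$ with a system of zero
entropy, the two systems are conditionally independent given $\Pi(\X)$.

\begin{thr}\label{thr:pinsker}
If two computable ergodic discrete systems have synchronized states, then their Pinsker
factors are commensurable. In particular, if both systems have zero Kolmogorov--Sinai
entropy, then they are commensurable.
\end{thr}
\begin{proof}
Let $\lambda$ be an ergodic synchronizing joining, given by Corollary~\ref{cor:joining}. By
symmetry, it suffices to show that its image in $\Pi(\X)\times\Pi(\Y)$ has finite degree
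over $\Pi(\X)$. If $\nu$ has an atom, then it has finite support and this is clear. So
assume that $\nu$ is non-atomic.

For $i\in\N$ put $k=i+\K(i)$ and $p=2^{-k}$. Then $\K(i,k)\leq\K(i)+O(1)$. By
\eqref{eq:test}, $\log\tb_\nu\geq i-O(1)$ almost everywhere on $U_{i,k}$, whenever this set
is defined. Since $\lambda$ is synchronizing, there is an integer $c$, independent of $i$,
such that $\lambda_x(U_{i,k})=0$ for almost all $x$ outside
$$V_i=\{\tb_\mu>2^{i-c}\}.$$
The numbers $2^i\mu(V_i)$ are lower computable, and their sum is at most
$2^{c+1}\int\tb_\mu\,d\mu$. By the coding theorem, $\mu(V_i)\leq c'p$ for a constant $c'$.

Let $Q$ be a finite partition measurable in $\Pi(\Y)$, and let $\eta>0$ be rational. Choose
an elementary $P$ with $\nu(P\neq Q)<\eta$. By \eqref{eq:perturb}, every $(Q,\eta,k)$-code
is a $(P,3\eta,k)$-code. By Lemma~\ref{lmm:codes}, there is an $i$ with
$(P_i,\eta_i)=(P,3\eta)$ for which $U=U_{i,k}$ is defined. Now (C1), the Cauchy--Schwarz
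inequality, (C2) and \eqref{eq:perturb} give
$$\frac{p^2}4\leq\Big(\int_{V_i}\lambda_x(U)\,d\mu\Big)^2
\leq\mu(V_i)\,\rho_\lambda(U\times U)
\leq c'p^2\big(\rho_\lambda(\Delta_Q)+5\eta\big).$$
So $\rho_\lambda(\Delta_Q)\geq1/(4c')$ for every such $Q$. By \eqref{eq:degree}, the image
of $\lambda$ in $\X\times\Pi(\Y)$ has degree at most $4c'$ over $\X$. By conditional
independence, its conditional measures depend only on the image of $x$ in $\Pi(\X)$. Hence
the degree over $\Pi(\X)$ is also at most $4c'$.
\end{proof}

\section{Bernoulli Systems}

This section shows that Theorem~\ref{thr:pinsker} does not extend from the Pinsker factors
to the systems.

\begin{dff}
An \emph{effective Bernoulli system} is a computable discrete system that is isomorphic to
a Bernoulli shift, has an elementary generating partition, and has computable positive
Kolmogorov--Sinai entropy. The isomorphism need not be computable.
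\end{dff}

Nontrivial two-sided Bernoulli shifts and mixing Markov shifts, with finite alphabets and
computable probabilities, are examples. Throughout this section $\X$ and $\Y$ are effective
Bernoulli systems.

For an $\N$-valued function $u$ on $\X$, write $u_I=(u\circ G^t)_{t\in I}$, and likewise on
$\Y$. For integrable $u$ on $\X$ and $v$ on $\Y$, put
$$\db(u,v)=\min_\lambda\int|u(x)-v(y)|\,d\lambda,$$
where $\lambda$ ranges over joinings. The minimum is attained by compactness. It is also
the minimum over stationary couplings of the processes $u_\Z$ and $v_\Z$, since each such
coupling lifts to a joining.

Let $\db_n$ be the transportation distance between laws on $\N^n$ for the cost
$\frac1n\sum_j|\xi_j-\xi'_j|$. For elementary $u$, let $\kappa_n(u)$ be the expected
$\db_n$-distance between the law of $u_{[0,n)}$ and its conditional law given
$u_{(-\infty,0)}$. We need two results from Ornstein theory.

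\begin{thr}[\cite{Ornstein74,OW74}]\label{thr:vwb}
A finite-valued process that is a factor of a Bernoulli shift is isomorphic to a Bernoulli
shift, possibly the trivial one. It is also very weak Bernoulli, that is, $\kappa_n\to0$.
\end{thr}

\begin{thr}[\cite{BKS00,DS12}]\label{thr:dense}
Take two systems isomorphic to Bernoulli shifts of the same finite entropy. The joinings
carried by graphs of factor maps from the first onto the second are dense among the ergodic
joinings, for the topology of convergence on measurable rectangles.
\end{thr}

\begin{lmm}\label{lmm:dbar}
For elementary $\N$-valued $u$ and $v$, the number $\db(u,v)$ is uniformly upper
computable.
\end{lmm}
\begin{proof}
Let $P$ be an elementary generating partition of $\X$. By subadditivity,
$$h(G,u)=\inf_n\tfrac1nS(u_{[0,n)}),\qquad
h(G)-h(G,u)=\inf_n\tfrac1nS(P_{[0,n)}\mid u_{[0,n)}).$$
Both quantities are upper computable and their sum is computable. So $h(G,u)$ is
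computable.

In the definition of $\kappa_n(u)$, replace the whole past by $u_{[-m,0)}$. The result is a
finite sum of values of transportation problems, so it is computable. By Pinsker's
inequality, it differs from $\kappa_n(u)$ by at most
$$(\max u)\,\big(S(u_{[0,n)}\mid u_{[-m,0)})-n\,h(G,u)\big)^{1/2}.$$
This bound is computable and tends to $0$ as $m\to\infty$. Hence $\kappa_n(u)$ is
computable, and so is $\kappa_n(v)$.

Let $\theta_n$ be the $\db_n$-distance between the laws of $u_{[0,n)}$ and $v_{[0,n)}$. It
is computable, and $\theta_n\leq\db(u,v)$. Now couple the two processes as follows. Start
with independent pasts. Then repeatedly take an optimal coupling of the conditional laws of
the next $n$ symbols, each process conditioned on its own past. By the triangle inequality,
every block has expected cost at most $\kappa_n(u)+\theta_n+\kappa_n(v)$. A limit point of
the time averages of this coupling is stationary and obeys the same bound. By
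Theorem~\ref{thr:vwb},
$$\db(u,v)=\inf_n\big(\kappa_n(u)+\theta_n+\kappa_n(v)\big),$$
which is upper computable.
\end{proof}

The next lemma says that an increase of a function on $\X$ can be copied to $\Y$, to any
accuracy, at the price of a small decrease there.

\begin{lmm}\label{lmm:copy}
Let $u\leq u'$ on $\X$ and $v$ on $\Y$ be elementary and $\N$-valued. Suppose that
$\db(u,v)<\delta$ and $S(u')<h(F)$. Then for every $\delta'>0$ there is an elementary
$\N$-valued $v'$ with
$$\db(u',v')<\delta'\qquad\textrm{and}\qquad\int(v-v')^+\,d\nu<\delta.$$
\end{lmm}
\begin{proof}
Some ergodic joining $\lambda$ has $\int|u-v|\,d\lambda<\delta$, and so
$\int(v-u')^+\,d\lambda<\delta$. Let $Z$ be the factor of $\X$ generated by $u'$. It is
Bernoulli by Theorem~\ref{thr:vwb}, and its entropy is less than $h(F)$. Choose a Bernoulli
shift $B$ such that $Z\times B$ has entropy $h(F)$.

Project $\lambda$ to $Z\times\Y$ and adjoin an independent copy of $B$. The result is a
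joining of $Z\times B$ with $\Y$, and it is ergodic because $B$ is mixing. Regard $u'$ as a
function on $Z\times B$. By Theorem~\ref{thr:dense}, there is a factor map
$\phi:\Y\to Z\times B$ with $\int(v-u'\circ\phi)^+\,d\nu<\delta$. The functions $u'$ and
$u'\circ\phi$ generate processes with the same law, so $\db(u',u'\circ\phi)=0$. Let $v'$ be
an elementary $\N$-valued function close enough to $u'\circ\phi$ in $L^1$.
\end{proof}

\begin{thr}[Universality of Bernoulli Fluctuations]\label{thr:bernoulli}
Let $\X$ and $\Y$ be effective Bernoulli systems. There are functions $u:\X\to\N$ and
$v:\Y\to\N$ such that the processes $u_\Z$ and $v_\Z$ have the same law and, almost
everywhere,
$$\Hb_\mu=-\log(1+u)+O(1),\qquad\Hb_\nu=-\log(1+v)+O(1).$$
In particular, the two systems have synchronized states.
\end{thr}
\begin{proof}
Choose a rational $\epsilon>0$ such that every $\N$-valued variable of mean at most
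$4\epsilon$ has Shannon entropy below $\min\{h(G),h(F)\}$. This is possible because the
geometric law has the largest entropy for a given mean. Put
$$f=\lceil\epsilon\tb_\mu\rceil-1,\qquad g=\lceil\epsilon\tb_\nu\rceil-1,\qquad
\delta_s=2^{-s-1}\epsilon\quad(s\geq0).$$
Then $\int f\,d\mu$, $\int g\,d\nu$ and $\sum_s\delta_s$ are all at most $\epsilon$. By
(E2), there are computable sequences of elementary $\N$-valued functions $f_s\uparrow f$
and $g_s\uparrow g$. For $s\leq0$, let $f_s$, $g_s$, $u_s$ and $v_s$ be zero.

At an odd stage $s\geq1$, put $u_s=\max\{u_{s-1},f_s\}$. Then search for an elementary
$\N$-valued $v_s$ with
$$\db(u_s,v_s)<\delta_s,\qquad\int(v_{s-1}-v_s)^+\,d\nu<\delta_{s-1}.$$
At an even stage, put $v_s=\max\{v_{s-1},g_s\}$ and search for $u_s$ in the symmetric way.
By Lemma~\ref{lmm:dbar} these conditions are r.e.

We check that every search ends. Let $m_s$ be $\int u_s\,d\mu$ for odd $s$ and
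$\int v_s\,d\nu$ for even $s$. Suppose that $s$ is odd and the earlier searches have ended.
Then $\int u_{s-1}\,d\mu\leq m_{s-1}+\delta_{s-1}$. Since $f_{s-2}\leq u_{s-2}$,
$$u_s-u_{s-1}\leq(f_s-f_{s-2})+(u_{s-2}-u_{s-1})^+.$$
The last term vanishes for $s=1$, and otherwise has integral below $\delta_{s-2}$. With
$\delta_{-1}=0$, this gives
$$m_s\leq m_{s-1}+\int(f_s-f_{s-2})\,d\mu+\delta_{s-1}+\delta_{s-2}.$$
Even stages give the same inequality with $g$ in place of $f$. Summing, we get
$m_s\leq4\epsilon$. So Lemma~\ref{lmm:copy}, or its mirror image, applies at stage $s$, and
the search ends.

The decreases of the sequence $u_s$ have total integral at most $\epsilon$, and
$\int u_s\,d\mu\leq5\epsilon$ for all $s$. So the sum of the increases,
$\psi=\sum_s(u_s-u_{s-1})^+$, is integrable. Hence $u_s$ converges almost everywhere and in
$L^1$ to an $\N$-valued function $u$, and $f\leq u\leq\psi$. By (E3), almost everywhere
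$$\epsilon\tb_\mu\leq1+u\leq1+\psi=O(\tb_\mu).$$
The same holds for $v=\lim_sv_s$ and $\tb_\nu$. Finally,
$$\db(u,v)\leq\int|u-u_s|\,d\mu+\delta_s+\int|v-v_s|\,d\nu\longrightarrow0.$$
So some joining has $u(x)=v(y)$ almost everywhere. The two processes therefore have the
same law, and this joining is synchronizing. Corollary~\ref{cor:joining} gives synchronized
states.
\end{proof}

\end{document}
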